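# Hardness of Multi-Agent Path Finding on Shallow, Crowded Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Geft recently proved that optimal Multi-Agent Path Finding (MAPF) is NP-hard on subdivided stars for distance, makespan and flowtime, with labeled or 2-colored agents. We study how much depth and how many empty vertices this hardness needs.

For labeled agents, all three objectives are NP-hard to approximate within some constant 1+ε on subdivided stars of **depth 2 with three empty vertices**. For distance, that is, for Pebble Motion, both numbers are optimal unless P = NP: the problem is polynomial on stars, and on every tree with at most two empty vertices.

For two colors, all three objectives are NP-hard on n-vertex subdivided stars whose depth and number of empty vertices are both **O(log n)**. Under the Exponential Time Hypothesis (ETH), neither can be lowered to o(log n) on subdivided stars.

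## 1 Introduction

In *Pebble Motion on Graphs*, labeled pebbles slide one at a time into adjacent empty vertices, called *holes*. The task is to reach a target configuration in the fewest moves. *Multi-Agent Path Finding* allows simultaneous moves and also measures solutions by makespan or flowtime. In the *k-colored* variants, agents of equal color may use each other's targets.

Feasibility of pebble motion is decidable in polynomial time [11]. Optimization is NP-hard on general graphs [6] and on grids [14], in both cases with a single hole, as in the 15-puzzle.

Hardness on trees is recent. Fioravantes et al. [4] treat makespan, and Koyfman et al. [12] treat distance and flowtime. Geft [5] covers all three objectives on subdivided stars, both labeled and 2-colored. Bousquet et al. [1] study routing on trees when each token moves once, and Nakamigawa and Sakuma [13] bound worst-case solution lengths. We know of no earlier hardness result on trees with a constant number of holes.

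**Stack Rearrangement.** The reductions in [5] start from Stack Rearrangement (SR), introduced by Han et al. [7]. The model of [7] guarantees only one stack's worth of free space, whereas the labeled reduction in [5] uses linearly many empty stacks of depth 3. The 2-colored reduction writes numbers in unary and therefore uses polynomial depth. Geft expects depth 2 to suffice for labeled SR, and asks how far parameters such as depth can be reduced.

### Our Results

We reduce depth and free space simultaneously for all six MAPF variants.

| Variant | Depth in [5] | Holes in [5] | Depth here | Holes here |
|---|---|---|---|---|
| Labeled, distance or makespan | 3 | polynomial | **2** | **3** |
| Labeled, flowtime | polynomial | polynomial | **2** | **3** |
| 2-colored, each objective | polynomial | polynomial | **O(log n)** | **O(log n)** |

*Table 1. NP-hard cases on subdivided stars with n vertices.*

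- **Labeled agents.** Our hardness results also exclude a polynomial-time approximation scheme, unless P = NP (Theorems 5–7). For distance, depth 1 is polynomial, and so are two holes on an arbitrary tree (Theorem 8).
- **Colored agents.** With k ≥ 2 colors, hardness holds at depth d ≤ 13⌈log_k n⌉+4 with d+1 holes (Theorems 5–7). On subdivided stars of depth d with h holes, every objective can be optimized in time $n^{k^{O(\min(d,h))}}$ (Theorem 9). For two colors, the double-exponential dependence is necessary under ETH (Corollary 10).

**Techniques.** The correspondence between stacks and subdivided stars, the use of feedback arc sets, and the idea of checkpoint stacks come from [5]. Our labeled reduction adds *phantoms*: fillers whose moves are paid for in advance, so that the slots they occupy serve as free space. Our colored reduction replaces unary counting by short codewords and routes disjoint paths through a single empty stack.

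## 2 Problem Definitions and Notation

**MAPF.** There are N agents on distinct vertices of an n-vertex graph, leaving h = n−N holes. In each time step, every agent waits or moves to a neighbor. Two agents may not share a vertex or cross an edge in opposite directions. An agent may enter a vertex that is being vacated.

An agent's *completion time* is the time from which it stays at its target. *Makespan* is the largest completion time, *flowtime* is the sum of completion times, and *distance* is the number of edge traversals. On a tree, the moves of one step can be performed one by one. Minimizing distance is therefore *Pebble Motion on Trees* (PMT).

A *subdivided star* consists of a center c and paths, called *legs*, attached to c. The *depth* of a vertex is its distance from c, and the depth of the graph is the largest such distance.

**Stack Rearrangement.** Items lie in stacks of given capacities. A move takes the top item of one stack to another stack that is not full. We seek the fewest moves that reach a given labeled or colored target configuration. The slots of a stack of capacity a have depths 1,…,a, where the bottom slot has depth a. We use three further terms.

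- An instance is *packed* if, in each of the start and target configurations, every stack is full or empty.
- An instance is *forced* if no stack has the same label or color at its bottom in both configurations. Every item must then move.
- A solution is *tidy* if every move of an item, except possibly its last, ends in a slot of depth 1.

The following cycle-following count is standard.

**Observation 1.** *Consider labeled pebble motion on a complete graph with at least one hole. Draw an arc from each misplaced pebble's start to its target. The optimum is the number of misplaced pebbles plus the number of cycles formed by these arcs, and it can be attained with at most two moves per pebble. If each vertex of a set U must be empty at some time, the optimum grows by 2 for every correctly placed pebble on U.*

*Proof.* The first pebble to move in a cycle finds its target occupied, so it moves at least twice. So does a correctly placed pebble on U. Conversely, resolve each path of arcs from its empty end, and each cycle by parking one of its pebbles in a hole. Move each correctly placed pebble on U to a hole and back. ∎

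## 3 Hardness of Stack Rearrangement

**Theorem 2.** *For some ε > 0, labeled SR is NP-hard to approximate within 1+ε, even if all stacks have capacity 2 and only two slots are free.*

*Proof.* We use the gap hardness of Vertex Cover on cubic graphs [2]. There is a δ > 0 such that, given a cubic graph H on ν vertices and an integer b ≤ ν, it is NP-hard to distinguish two cases:

- *yes:* H has a vertex cover of size b;
- *no:* every vertex cover of H has size at least b+δν.

By taking disjoint copies, we may assume ν ≥ 16/δ.

We first pass to feedback arc sets, following Karp [10]. Replace each vertex v of H by a directed path v₁v₂v₃v₄. For each ordered pair (u,v) of adjacent vertices, add an arc from u₃ or u₄ to v₁ or v₂. Choose the endpoints so that, among these new arcs, v₁ receives two, v₂ receives one, v₃ sends one and v₄ sends two. The resulting digraph G has 4ν vertices and 6ν arcs, and every in-degree and out-degree is 1 or 2.

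A cycle that meets the path of v uses the arc v₂v₃. Hence a vertex cover gives a feedback arc set of the same size. Conversely, each arc of a feedback arc set can be replaced by the arc v₂v₃ of the path containing its tail. Every edge of H gives a cycle meeting only the paths of its two ends, so the selected vertices v form a cover. The two optima are therefore equal.

**Construction.** For now we allow *tall* stacks of capacity 2 and *short* stacks of capacity 1. Create:

- a tall stack for each vertex of G;
- a short stack $s_e$ and a short *parking* stack for each arc e of G;
- 36ν short *reserve* stacks;
- two short *spare* stacks, empty in both configurations.

For each arc e = (u,v), create two *arc items*. Item $x_e$ goes from stack u to $s_e$, and item $y_e$ goes from $s_e$ to stack v. In both configurations, the arc items of a tall stack take its lowest slots, in any order.

Outside the spare stacks, each configuration now has 44ν vacant slots, all of depth 1. Match the vacant start slots to the vacant target slots arbitrarily, and call each matched pair a *phantom*. Give one phantom the *quota* κν, where κ ≥ 6 is an integer constant fixed in Section 5. Give every other phantom the quota 6.

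A phantom of quota K is realized by K new tall stacks B₁,…,B_K and these items:

- a *lid* ℓᵢ, whose start and target are both the top slot of Bᵢ, for 1 ≤ i ≤ K;
- items z₀,…,z_K, where the bottom of Bᵢ is the start of zᵢ and the target of zᵢ₋₁.

Item z₀ starts in the phantom's start slot, and z_K ends in its target slot.

The instance is packed and forced. It has N = O(ν) items and exactly two free slots. Put

$$A=100\nu-b,\qquad M=2N-A.$$

We prove two statements.

> **(Y)** In the yes case there is a tidy solution with M moves.
>
> **(N)** In the no case, every solution moves at most A−δν items exactly once.

**Structural observation.** Call a state *calm* if both free slots have depth 1. After i−1 of its moves, a phantom is represented by zᵢ₋₁, lying in a slot p of depth 1. In a calm state with free slots q and r, we move the phantom from p to q as follows:

$$\ell_i\to r,\qquad z_i\to q,\qquad z_{i-1}\to B_i,\qquad \ell_i\to B_i. \tag{1}$$

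These four moves complete Bᵢ and leave p and r free. We may thus treat a phantom as a single item that moves between depth-1 slots in calm states. It must reach its target after exactly its quota of moves.

**Proof of (Y).** Let F be a feedback arc set of G with b arcs. Ignoring the phantoms, move the arc items as follows.

1. Move $y_e$ to its parking stack for each e ∈ F.
2. Take the vertices v in reverse topological order of G−F. Move the items $x_e$ in stack v to their targets. Then bring in the items $y_f$ destined for v, lowest first.

The target of $x_e$ is available, because either e ∈ F or the head of e was processed earlier.

Whenever a move empties a tall stack, the next move refills its bottom. Regard such a pair as one *step*, and every other move as a step by itself. There are at most 18ν steps. A single move needs its destination to be free. A pair needs the destination of its first move and the top slot of the tall stack to be free. Thus each step needs at most two slots, which have depth 1 and hold no arc item. The step takes a calm state to a calm state.

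Now restore the phantoms. Suppose that a needed slot q holds one. At least one of the two free slots is then not needed. Move the phantom from a previously unused reserve stack into that slot, and move the phantom at q into this reserve stack. Doing this at most twice enables the step, so 36ν reserve stacks suffice. Each phantom leaves a reserve stack at most once and enters one at most once.

When all arc items are in place, send the phantoms to their targets by Observation 1. Each phantom has now moved at most four times, and the spare stacks are empty. A phantom can spend any number j ≥ 2 of further moves by entering a spare stack, alternating between the two spare stacks, and returning. Use up all quotas in this way, leaving the phantom of quota κν until last.

The solution is tidy. The items that move once are 12ν−b arc items and the two items z₀ and z_K of each phantom. There are A of them. Every other item moves twice, giving M moves.

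**Proof of (N).** Every lid must leave its stack and return. A direct move between the bottoms of two tall stacks needs three free slots: one in the source and two in the destination. So every zᵢ with 0 < i < K also moves at least twice. At most 88ν items other than arc items therefore move exactly once.

Let F′ consist of the arcs e for which $x_e$ or $y_e$ moves more than once. If two items each move once, and the first is destined for the start stack of the second, then the second moves earlier. Otherwise it would be trapped. A cycle in G−F′ would make these precedences cyclic, so F′ is a feedback arc set. Hence |F′| ≥ b+δν, which proves (N).

By (N), every solution in the no case has at least M+δν moves. Since M = O(ν), this is a constant-factor gap.

Finally, give every short stack capacity 2 and add a bottom item whose start equals its target. The solution in (Y) remains valid. All original items must still move, and the proof of (N) applies to them unchanged. ∎

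**Theorem 3.** *For every k ≥ 2, it is NP-hard to decide whether a packed, forced, k-colored SR instance with N items can be solved in N moves. This holds even if the largest capacity is d ≤ 13⌈log_k N⌉+4, one stack of capacity d starts empty, and all other stacks start full.*

*Proof.* We reduce from the following problem. The input is an acyclic digraph G = (V,E), with parallel arcs allowed, three terminal pairs $(s_\tau,t_\tau)$ with $s_\tau\ne t_\tau$, and requests of types τ₁,…,τ_p ∈ {0,1,2}. The instance is *balanced*: adding an arc from $t_{\tau_j}$ to $s_{\tau_j}$ for each request j makes in-degree equal out-degree at every vertex. The question is whether there are arc-disjoint paths, one from $s_{\tau_j}$ to $t_{\tau_j}$ for each j.

This problem is NP-complete [15]. It arises from the acyclic two-commodity problem of [3] by adding a third commodity that absorbs the degree imbalances. Any solution uses all arcs, since the unused arcs form an acyclic digraph with equal in- and out-degrees. We assume that G has no isolated vertices other than terminals of requests.

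**Construction.** Use the colors 0,…,k−1. Give the vertices distinct names of ⌈log_k |V|⌉ digits. The *codeword* W(v) is obtained from the name of v by repeating each digit 13 times, prepending 1 and appending 0. Let L be the common length of the codewords. Set γ(0) = 00, γ(1) = 10 and γ(2) = 11.

The *supply* of a stack is its start contents read from top to bottom. Its *demand* is its target contents read from bottom to top. Create the following stacks.

- Each arc (u,v) has a stack of capacity L, with supply W(u) and demand W(v).
- There are *checkpoints* Q₀,…,Q_p of capacity L+2. For each request j, the demand of $Q_{j-1}$ is $W(s_{\tau_j})\gamma(\tau_j)$ and the supply of $Q_j$ is $\gamma(\tau_j)W(t_{\tau_j})$. Stack Q₀ starts empty and Q_p ends empty.

By balance, the start and target color counts agree. Every nonempty supply ends in 0 and every nonempty demand begins with 1, so the instance is forced. It is packed and has d = L+2 free slots. Since |V| ≤ N, the bound on d holds.

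**Structural observation.** Consider a solution with N moves, so that each item moves exactly once. A stack is *cleared* when its last original item leaves, and Q₀ is cleared at the start. A stack cannot receive an item before it is cleared, because an original item would be trapped. Afterwards it receives its demand in order.

Let X and Y be consecutive stacks in the order of clearing. When X is cleared, it has at least L free slots, so all other stacks together have at most two. Each item of Y that does not go to X accounts for one of these slots: either it has already left Y, or it will enter a stack cleared before X. Thus all but at most two items of Y go to X, in order. In particular, X ≠ Q_p.

Let W(u) be the codeword supplied by Y and W(v) the codeword demanded by X. At most two items of Y fill a γ-word in X. Hence W(u) and W(v) have a common subsequence of length at least L−4. Matched positions in such a subsequence differ by at most 4.

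If u ≠ v, take a block of 13 positions on which the codewords differ. The middle five positions of this block in W(u) cannot be matched, a contradiction. Therefore **u = v**.

**Correctness.** Suppose that the paths exist. Process the requests in order, so that $Q_{j-1}$ is empty when request j begins. Transfer the stack of the first arc of its path into $Q_{j-1}$, and the stack of each later arc into that of the preceding arc. Then move the top two items of $Q_j$ into $Q_{j-1}$, and the remaining ones into the stack of the last arc. The paths use all arcs, so this solves the instance in N moves.

Conversely, take a solution with N moves. For j ≥ 1, let $Q_i$ be the last checkpoint cleared before $Q_j$. By the structural observation, the arc stacks cleared between them form a path from $s_{\tau_{i+1}}$ to $t_{\tau_j}$.

When a checkpoint is cleared, it contains every free slot. All other stacks are then full, and hence untouched or finished. The items moved between the two clearings are therefore exactly the supplies of these arc stacks and of $Q_j$. They fill exactly the demands of $Q_i$ and of these arc stacks.

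Count the items of color 1 on both sides. The codewords cancel in pairs, leaving $\tau_j=\tau_{i+1}$. So the path serves request j. Each stack is cleared once, so the p paths are arc-disjoint. ∎

## 4 Hardness of distance-optimal motion

For an SR instance I, let T(I) be the subdivided star with one leg per stack and one vertex per slot, at the same depth. The center is empty in both configurations, so T(I) has one more hole than I has free slots. Let $\Delta_S$ and $\Delta_D$ be the sums of the depths of the start and target vertices.

The next lemma adapts the correspondences of [5] so that no buffer vertices are added.

**Lemma 4.** *Let I be packed and forced, with N items. For an SR solution with m moves, let λ(x) be the index of the last move of item x, and define its three values as*

$$\Delta_S+\Delta_D+2(m-N),\qquad m+1,\qquad \Delta_D+\sum_x\lambda(x). \tag{2}$$

*(a) Every MAPF solution on T(I) yields an SR solution whose values are at most its distance, makespan and flowtime, respectively.*

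*(b) Every tidy SR solution yields a MAPF solution whose distance, makespan and flowtime are at most its respective values.*

*Proof.* (a) List, in time order, the passages of agents through c from one leg to a different leg. Agents in a leg keep their order, so each passage is a pop followed by a push. When an agent steps from c into a leg, no agent steps from that leg into c. All items of that stack are then inside the leg, so its capacity is respected.

The i-th passage occupies c at some time at least i. This gives the bounds for makespan and flowtime. Every agent makes a passage, since I is forced. An agent with j passages travels at least its start depth, plus its target depth, plus 2(j−1). Summing gives the bound for distance.

(b) Suppose that an item enters a slot of depth a by move i and leaves it by move j. Put i = −∞ for its start slot and j = ∞ for its final slot. At each time t ≥ 0 with i ≤ t ≤ j, place its agent on the corresponding leg at depth

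$$\min\{a,\ t-i,\ j-t\},$$

where depth 0 means c. Only the item of move t is at c at time t.

The time intervals of two stays in one stack are disjoint or nested. If they are nested, each finite term in the minimum for the lower item strictly exceeds the corresponding term for the upper item. The two agents thus keep a strict order, which excludes both kinds of conflict.

Since I is packed, an item starting at depth a has a−1 items above it. So j ≥ a, and its position at time 0 is correct. Likewise, an item x ending at depth a is followed by a−1 further pushes, so it completes by time λ(x)+a ≤ m+1. By tidiness, each intermediate stay costs at most two edge traversals. ∎

We apply the lemma to obtain hardness on two classes of instances:

- 𝓛: labeled instances on subdivided stars of depth 2 with exactly three holes;
- 𝓒_k: k-colored instances on subdivided stars of depth d ≤ 13⌈log_k n⌉+4 with exactly d+1 holes.

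The construction of Theorem 2, before the short stacks are enlarged, gives T(I) ∈ 𝓛. The construction of Theorem 3 gives T(I) ∈ 𝓒_k.

**Theorem 5.** *For some ε > 0, PMT is NP-hard to approximate within 1+ε on 𝓛. For every k ≥ 2, k-colored PMT is NP-hard on 𝓒_k.*

*Proof.* On 𝓛, Lemma 4 and (Y) give distance at most $\Delta_S+\Delta_D+2(M-N)=O(\nu)$ in the yes case. By (N), every solution in the no case exceeds this bound by at least 2δν.

On 𝓒_k, every SR solution with N moves is tidy. So distance at most $\Delta_S+\Delta_D$ is attainable if and only if I can be solved in N moves. ∎

## 5 Hardness of time-optimal objectives

The same instances serve for both time objectives.

**Theorem 6.** *For some ε > 0, makespan is NP-hard to approximate within 1+ε on 𝓛. For every k ≥ 2, minimizing makespan is NP-hard on 𝓒_k.*

*Proof.* Apply Lemma 4. On 𝓛, the optimum is at most M+1 = O(ν) in the yes case and at least M+1+δν in the no case. On 𝓒_k, makespan at most N+1 is attainable if and only if I can be solved in N moves. ∎

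Flowtime also depends on when the extra moves occur. In [5] this is controlled by long padding stacks, which depth 2 does not allow. We instead bound the rate at which items can finish. The phantom with the large quota makes any deficit last for a long time.

**Theorem 7.** *For some ε > 0, flowtime is NP-hard to approximate within 1+ε on 𝓛. For every k ≥ 2, minimizing flowtime is NP-hard on 𝓒_k.*

*Proof.* The indices λ(x) are distinct, and the largest is the number of moves. Their sum is therefore at least N(N+1)/2, with equality exactly when there are N moves. Together with Lemma 4 and Theorem 3, this proves the colored statement.

For the labeled statement, let f(t) count the items with λ(x) ≤ t. Then

$$\sum_x\lambda(x)=\sum_{t\ge0}\bigl(N-f(t)\bigr).$$

In the no case, (N) shows that any f(t) finished items have used at least 2f(t)−(A−δν) moves. This number is at most t. Since M = 2N−A, we get N−f(t) ≥ (M−t+δν)/2. Summing over 0 ≤ t < M gives

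$$\sum_x\lambda(x)\ \ge\ \frac{M(M+1)}4+\frac{\delta\nu M}2. \tag{3}$$

In the yes case, take the solution built for (Y). Let t₀ be the number of moves made before the last phantom starts to use up its remaining quota. No phantom has moved more than six times by then, so t₀ ≤ 18ν+4·6·44ν = 1074ν, independently of κ.

All later moves come in groups of the form (1). In each group, exactly the last two moves are final moves of their items, except that the last group has three final moves. Hence N−f(t) ≤ (M−t)/2+2 for t₀ ≤ t < M. For t < t₀, the same bound holds with t₀ added. Therefore

$$\sum_x\lambda(x)\ \le\ \frac{M(M+1)}4+2M+t_0^2. \tag{4}$$

Choose κ = ⌈2·1074²/δ⌉. Since M ≥ 4κν, we have t₀² ≤ δνM/8. Since ν ≥ 16/δ, we also have 2M ≤ δνM/8. The bounds (3) and (4) thus differ by at least δνM/4 = Ω(ν²).

By Lemma 4, the optimal flowtimes in the two cases are separated by the same amount. The flowtime in the yes case is O(ν²), so the gap is a constant factor. ∎

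## 6 Tightness of the hardness results

**Theorem 8.** *Labeled PMT is solvable in polynomial time on stars with any number of holes, and on arbitrary trees with at most two holes.*

*Proof.* On a star whose center starts and ends empty, an optimal solution consists of leaf-to-leaf transfers of cost 2. Observation 1 applies if some leaf is empty, and otherwise no transfer is possible. If the center starts or ends occupied, try every first or last move.

With no holes, nothing moves. With one hole in a tree, every closed walk of the hole restores the configuration, since it reduces to nothing by cancelling immediate reversals. The position of the hole therefore determines the configuration, and it suffices to try its shortest path.

Now suppose that there are two holes, and let Π be the current path between them. A configuration is a *domino at e* if the holes are the ends of the edge e. A *turn at v* takes a domino at xv to a domino at vy by moving the pebble at y to v and then to x.

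**Reduction to turns.** Suppose first that some edge of the initial Π is never crossed. Its two sides are then one-hole instances, and we can try each such edge.

Otherwise, let e₀ be the edge of the initial Π whose first crossing comes last. For a configuration C and an edge e of Π, let C/e be the domino obtained by sliding the holes along Π to the ends of e. Follow the solution while keeping a marked edge e on Π, initially e₀.

- A move that does not cross e leaves C/e unchanged, by the one-hole case.
- Suppose that a hole crosses e = xv from x to v. Before the move, Π continued with an edge vy. Mark that edge. The new domino arises from the old one by a turn at v.

Let ρ be the number of turns obtained, e₁ the final marked edge, and a₀, a₁ the initial and final lengths of Π. Every move changes the length of Π by one. At least ρ+a₀−1 moves shorten it: the ρ crossings of marked edges, and the first crossings of the other initial edges. So the solution has at least

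$$2(\rho+a_0-1)+a_1-a_0=(a_0-1)+2\rho+(a_1-1)$$

moves. This is the cost of sliding the holes to e₀, making the ρ turns, and sliding the holes from e₁ to their targets. After trying all pairs e₀, e₁, it remains to minimize the number of turns between two given dominoes.

**Minimizing turns.** Assign each pebble to the first edge on its path towards the domino. At each vertex v, call the incident edge nearest to the domino the *local hole*. This edge, together with the pebbles assigned to the other edges at v, forms the *local configuration* at v. The local configurations determine the whole configuration.

A turn at v makes one pebble move on the complete graph whose vertices are the edges at v. It changes no other local configuration. In particular, the instance is infeasible if the local start and target at some vertex have different sets of pebbles.

Otherwise, call v *active* if its local start and target differ. Let U be the edge set of the smallest subtree containing e₀ and all active vertices. The domino must visit every edge of U. The number of turns at v is thus at least the optimum in Observation 1, where the edges of U at v must be empty at some time.

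These local optima can be attained together. The vertices whose local holes differ between start and target are the inner vertices of the path with first edge e₀ and last edge e₁. Their optimal sequences concatenate to a walk of the domino from e₀ to e₁.

Every other nonempty optimal sequence, at a vertex u, is a closed walk based at the initial local hole of u. That edge lies in U. It is either e₀ or is visited by the sequence at its other endpoint, which is nearer to e₀. Insert these closed walks in order of distance from e₀. The optimum is therefore the sum of the local optima. ∎

**Theorem 9.** *For k ≥ 2, on a subdivided star of depth d ≥ 1 with h ≥ 1 holes, k-colored MAPF can be solved optimally for each of the three objectives in time $n^{k^{O(\min(d,h))}}$.*

*Proof.* **Small depth.** Allow an agent to *retire* before any step, after which it never moves. The *type* of a leg records its length, its target colors, its current colors and holes, and which of its agents have retired. There are $k^{O(d)}$ types, and legs of equal type are interchangeable. A state records the contents of c and the number of legs of each type, so there are $n^{k^{O(d)}}$ states.

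A time step specifies at most one leg that receives an agent from c and at most one other leg that sends an agent to c. For each of the $k^{O(d)}$ pairs of a type and a joint action inside a leg, it also specifies how many legs take that action. All legal transitions can therefore be listed in time $n^{k^{O(d)}}$.

Charge a transition the number of moving agents for distance, 1 for makespan, and the number of unretired agents for flowtime. A shortest-path computation gives the optimum.

**Few holes.** A leg of length a > h always holds at least a−h agents. Its a−h deepest agents therefore never leave it, and we call them *anchored*. They must take the a−h deepest targets of the leg in order. We reject if the colors disagree.

The *offset* of an agent in a leg is the number of holes below it. Offsets lie in {0,…,h} and are monotone along the leg. Group the anchored agents of a leg by their pair of start and target offsets. This gives at most 2h+1 groups, each consisting of consecutive agents.

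In any solution, let every member of a group copy the offsets over time of its cheapest member. Here cost means distance traveled or completion time, according to the objective. Offsets remain monotone along the leg, so no conflict arises, and the objective does not increase. Thus each group may be assumed to move as a rigid train.

Contract each group to one agent, weighted by the size of the group, and shorten the leg accordingly. Give this agent and its target a common color. The new agents are still anchored, so every solution of the contracted instance expands to a solution of the original with the same cost. All legs now have length at most 3h+1.

A leg that is full in both configurations has at most one group. That group can keep offset 0 throughout, so we delete it together with its vertex. At most 2h other legs remain with weighted agents, and we give each of them its own family of types. The first algorithm, with weighted charges, now applies with $(2h+1)k^{O(h)}=k^{O(h)}$ types. ∎

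ETH [9] implies that 3-SAT formulas of size s cannot be decided in time $2^{s^{o(1)}}$.

**Corollary 10.** *Assume ETH, and fix any of the three objectives on subdivided stars.*

*(i) No class of k-colored instances with min(d,h)·log k = o(log n) is NP-hard.*

*(ii) For two colors, no algorithm runs in time $n^{2^{o(d+h)}}$.*

*Proof.* In (i), Theorem 9 gives time $2^{n^{o(1)}}$. A polynomial reduction from 3-SAT would then contradict ETH. For (ii), Theorems 5–7 turn a formula of size s into an instance with $n=s^{O(1)}$ and d+h = O(log s). The assumed algorithm would decide it in time $2^{s^{o(1)}}$. ∎

## 7 Conclusion

Labeled Pebble Motion on trees becomes NP-hard at exactly three holes, unless P = NP, and depth 2 already suffices. With two colors on subdivided stars, the threshold for both depth and holes is Θ(log n) under ETH, for every objective.

Several cases are not covered here. Our two-hole algorithm treats distance only. Our hard trees have a vertex of large degree, and we do not know whether three holes suffice at maximum degree 3. Finally, Theorem 9 concerns subdivided stars, so it leaves open 2-colored PMT on general trees with a constant number of holes.

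## References

[1] N. Bousquet, R. El Sabeh, A. E. Mouawad, N. Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.

[2] M. Chlebík, J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354, 2006.

[3] S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5, 1976.

[4] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler, T. A. Vu. Solving multiagent path finding on highly centralized networks. AAAI 2025.

[5] T. Geft. Hardness of multi-agent path finding on trees: A unified approach. ESA 2026. arXiv:2606.06686.

[6] O. Goldreich. Finding the shortest move-sequence in the graph-generalized 15-puzzle is NP-hard. 1984; reprinted in *Studies in Complexity and Cryptography*, 2011.

[7] S. D. Han, N. M. Stiffler, K. E. Bekris, J. Yu. Efficient, high-quality stack rearrangement. *IEEE Robotics and Automation Letters* 3, 2018.

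[9] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[11] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. FOCS 1984.

[12] D. Koyfman, D. Atzmon, S. Shperberg, A. Felner. Tree-MAPF: On the complexity of optimizing multi-agent path finding on tree graphs. SoCS 2026.

[13] T. Nakamigawa, T. Sakuma. A structural characterization of cubic complexity in pebble motion. arXiv:2503.20550.

[14] D. Ratner, M. Warmuth. The (n²−1)-puzzle and related relocation problems. *Journal of Symbolic Computation* 10, 1990.

[15] J. Vygen. NP-completeness of some edge-disjoint paths problems. *Discrete Applied Mathematics* 61, 1995.
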